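# Chaotic Geodesics on Recursively Curved Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursively curved torus $F_n(\mathbb T^n)\subset\mathbb R^{n+1}$ is obtained from a circle by $n-1$ successive revolutions. Its volume, uniform law and normal projection can be computed one angle at a time. We ask whether its geodesic flow is likewise integrable, as it is for $n=2$. For every $n\ge3$ and all positive radii with $R_k>\sum_{j<k}R_j$, we prove that the flow has positive topological entropy and that every real-analytic conserved quantity of unit-speed geodesics is a function of the last angular momentum. Moreover, for any two points and all large $m$, some winding class of size $O(m)$ contains at least $2^m$ local minimizers of the path energy. The proofs rest on a Fourier positivity property of the geodesics asymptotic to the inner equator of an ordinary torus. Lastly, we show that shortest geodesics always lie in the $2^n$ nearest winding classes.

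## 1 INTRODUCTION

Intrinsic statistics on a curved sample space, such as Fréchet means and covariances, are computed from its geodesics. Biswas and Persson (2026) model angular data on the recursively embedded torus of Llibre and Valls (2024). The recursion gives them an explicit volume, an exact sampler and an explicit projected normal density. Geodesics are the exception, and they find these numerically by minimizing an energy within winding classes.

For the ordinary torus of revolution, Clairaut's relation reduces geodesics to quadratures (Bliss, 1902; Jantzen, 2012). Each further torus is a hypersurface of revolution whose profile is the previous one. It is therefore natural to ask whether Clairaut's relation also iterates, with one conserved quantity for each revolution.

**RELATED WORK.** Positive entropy is $C^2$-generic among Riemannian metrics (Contreras, 2010). Clarke (2019) proves analytic genericity results for hypersurfaces, and Knieper and Weiss (1994) obtain chaos by perturbing the metric of an ellipsoid. These results do not decide the question for a prescribed family. For explicit surfaces, Waters (2012) proves non-integrability of $xyz=1$ by differential Galois theory, while Waters (2017) constructs integrable tubes. Recent preprints show that analytic Liouville integrability forces zero entropy (Chen and Jiang, 2026; Liu et al., 2026). That obstruction concerns a complete set of integrals, whereas we exclude even one additional integral.

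Several of our tools are borrowed. We use the Poincaré–Melnikov method in its potential form (see Delshams and Gutiérrez, 2000). The obstructions to analytic integrals follow Poincaré (see Kozlov, 1983) and Moser (1973). Minimization through prescribed windows follows Mather (1993) and Bolotin and Rabinowitz (2002). Replacing a Fourier transform by its modulus is a device from the theory of ground states (Bugiera et al., 2019).

**Gap and positioning.** To our knowledge, the integrability of these geodesic flows has not been studied for $n\ge3$. The main difficulty is to cover all radii, since an oscillatory Melnikov integral could vanish for exceptional shapes. We show that, after a change of variable, the separatrix of every ring torus solves a ground-state equation whose nonlinearity has positive Taylor coefficients. This determines the sign of every harmonic of the Melnikov potential.

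There are three main results, each for $n\ge3$ and all radii satisfying (1) below. *First*, the geodesic flow has positive topological entropy. *Second*, its analytic first integrals at unit speed are functions of a single angular momentum. *Third*, between any two points there are winding classes with exponentially many local minimizers of the energy. These classes have large winding, and we complement the result by proving that the $2^n$ classes searched by Biswas and Persson always contain the shortest geodesics.

## 2 GEODESIC FLOW OF THE CURVED TORUS

Let $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$. We call positive radii *admissible* if
$$R_k>\sum_{j<k}R_j,\qquad k=2,\dots,n,\tag{1}$$
and we assume this throughout. Put $\rho_1=R_1$ and $\rho_k=R_k+\rho_{k-1}\cos\theta_{k-1}$. The embedding
$$F_n(\boldsymbol\theta)=(\rho_n\cos\theta_n,\rho_n\sin\theta_n,\rho_{n-1}\sin\theta_{n-1},\dots,\rho_1\sin\theta_1)$$
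induces the metric $g_n=\sum_k\rho_k^2\,d\theta_k^2$ (Biswas and Persson, 2026, Proposition 1). Unit-speed geodesics are the orbits of the Hamiltonian
$$H=\frac12\sum_{k=1}^n\frac{p_k^2}{\rho_k^2}\qquad\text{on}\qquad S_n=\{H=1/2\}.$$
The angular momentum $p_n$ is conserved.

### 2.1 Invariant subtori

Each reflection $\theta_j\mapsto-\theta_j$ is an isometry. Its fixed hypersurfaces $\theta_j\in\pi\mathbb Z$, which we call *mirrors*, are totally geodesic. Thus a geodesic tangent to a mirror lies in it.

For $n\ge3$ we use two invariant subsets of $S_n$. On $\{p_4=\dots=p_n=0\}$, the angles $\theta_4,\dots,\theta_n$ are constant and the flow is that of the 3-torus with radii $(R_1,R_2,R_3)$. On
$$T=\{\theta_j=p_j=0\text{ for }j\le n-3\},\tag{2}$$
the flow is that of the 3-torus with the admissible radii $(R_1+\dots+R_{n-2},R_{n-1},R_n)$.

### 2.2 Reduction in dimension three

Write $(\theta,\psi)=(\theta_1,\theta_2)$ and
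$$a=R_2-R_1,\qquad b=R_2+R_1,\qquad V=\rho_3^{-2}=(R_3+\rho_2\cos\psi)^{-2}.$$
For $n=3$, fixing $p_3=c$ and forgetting $\theta_3$ gives the *reduced flow* on the energy level
$$\frac{p_1^2}{R_1^2}+\frac{p_2^2}{\rho_2^2}+c^2V=1.\tag{3}$$
At $c=0$ this is the geodesic flow of the ordinary torus. The perturbation parameter $c^2$ is an initial condition, so no radius needs to be small.

For small $|c|$, the inner equator $\theta=\pi$, traversed with $\psi$ increasing, is a periodic orbit $\Gamma_c$. At $c=0$ its normal variational equation is $\ddot u=u/(aR_1)$. Hence $\Gamma_c$ is hyperbolic for small $|c|$.

## 3 SPLITTING OF THE SEPARATRIX

### 3.1 A positive-definite profile

On the ordinary torus, consider the geodesic through $(0,0)$ with
$$\rho_2^2\dot\psi=a,\qquad R_1\dot\theta=\sqrt{1-a^2/\rho_2^2}.\tag{4}$$
It is asymptotic to the inner equator in both time directions. Let $r(s)$ be the value of $\rho_2$ when the lifted angle $\psi$ equals $s$. Then $r$ is even, $r(0)=b$, and $r(s)\to a$ exponentially as $|s|\to\infty$. We write $\widehat f(\xi)=\int_{\mathbb R} f(s)e^{-i\xi s}\,ds$.

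**Proposition 1.** *For all $0<R_1<R_2$ and every integer $l\ge1$, the function $f_l=r^l-a^l$ satisfies $\widehat f_l(\xi)>0$ for every $\xi\in\mathbb R$.*

The proof passes to the variable $w=1-a^2/r^2$ and compares $w$ with the function whose Fourier transform is $|\widehat w|$. See Appendix A.1.

### 3.2 Chaos for all radii

**Theorem 2.** *For all admissible $(R_1,R_2,R_3)$ there is $c_0>0$ such that, for $0<|c|\le c_0$, the orbit $\Gamma_c$ has a transverse homoclinic orbit in the level (3). Consequently, for every $n\ge3$ and all admissible radii, the geodesic flow of $F_n(\mathbb T^n)$ has positive topological entropy.*

Proposition 1 makes the Melnikov potential a cosine series about $\psi=\pi$ with positive coefficients. It therefore has a nondegenerate maximum there. The details are in Appendices A.2 and A.3.

### 3.3 Conserved quantities

A first integral is a function that is constant along every orbit.

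**Theorem 3.** *Let $n\ge3$ and let the radii be admissible. Every real-analytic first integral on $S_n$ is a function of $p_n$.*

Thus each new revolution removes the conserved quantity of the previous one. The proof, in Appendix A.4, is an induction on $n$ that applies Theorem 2 to the subtorus (2).

## 4 INTRINSIC ENERGY

For $\boldsymbol\alpha,\boldsymbol\beta\in[0,2\pi)^n$ and $k\in\mathbb Z^n$, let $\mathcal A_k$ be the set of piecewise smooth curves $\gamma:[0,1]\to\mathbb R^n$ from $\boldsymbol\alpha$ to $\boldsymbol\beta+2\pi k$. The squared intrinsic distance is
$$\min_{k\in\mathbb Z^n}\ \inf_{\gamma\in\mathcal A_k}\mathcal E[\gamma],\qquad \mathcal E[\gamma]=\int_0^1\sum_j\rho_j(\gamma)^2\dot\gamma_j^2\,dt.\tag{5}$$

On a flat torus each class $\mathcal A_k$ contains exactly one geodesic. On the curved torus, Theorem 2 and the entropy formula of Mañé (1997) show that the number of geodesics grows exponentially with length, on average over the endpoints. The next theorem holds for every pair of endpoints and produces local minimizers.

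**Theorem 4.** *Let $n\ge3$ and let the radii be admissible. There is a constant $K$ with the following property. For all $\boldsymbol\alpha,\boldsymbol\beta$ and every integer $m\ge K$, some class $\mathcal A_k$ with $\|k\|\le Km$ contains at least $2^m$ distinct geodesics of length at most $Km$, each a local minimizer of $\mathcal E$ in the uniform topology.*

These geodesics follow the inner equator and make $m$ excursions around the tube. Each excursion can independently be delayed by one turn. See Appendices A.5 and A.6.

Shortest geodesics make no such repeated excursions.

**Proposition 5.** *For $n\ge2$ and admissible radii, every minimizing $k$ in (5) satisfies $|\beta_j+2\pi k_j-\alpha_j|<2\pi$ for all $j$.*

This justifies keeping only the two nearest lifts of each angle, as the solver of Biswas and Persson does. The proof is a standard reflection argument, given in Appendix A.7.

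## 5 DISCUSSION AND CONCLUSION

For every admissible choice of radii, the geodesic flow is integrable in dimension two and chaotic from dimension three on. The recursion that makes sampling and projection explicit yields no further analytic conserved quantity. Within a winding class of large size, even local minimality does not certify that a path is shortest in that class.

The results have limitations. The homoclinic orbits are constructed only for small nonzero $c$, and we do not show that chaotic geodesics occupy positive measure. Theorem 3 does not treat merely smooth integrals. Theorem 4 does not count local minimizers in the nearest classes, which determine the distance. Another open question is whether, for $n\ge4$, the momentum $p_{n-1}$ can drift by a fixed amount when $p_n\ne0$ is arbitrarily small.

## References

Biswas, S. and Persson, A. (2026). Projected normal models on recursively curved tori. arXiv:2610.08974.

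Bliss, G. A. (1902). The geodesic lines on the anchor ring. *Annals of Mathematics*, 4:1–21.

Bolotin, S. V. and Rabinowitz, P. H. (2002). Some geometrical conditions for the existence of chaotic geodesics on a torus. *Ergodic Theory and Dynamical Systems*, 22:1407–1428.

Bugiera, L., Lenzmann, E., and Sok, J. (2019). On symmetry and uniqueness of ground states for linear and nonlinear elliptic PDEs. arXiv:1908.06774.

Chen, X. and Jiang, X. (2026). A proof of the analytic entropy conjecture. arXiv:2610.14065.

Clarke, A. (2019). Generic properties of geodesic flows on analytic hypersurfaces of Euclidean space. arXiv:1908.04662.

Contreras, G. (2010). Geodesic flows with positive topological entropy, twist maps and hyperbolicity. *Annals of Mathematics*, 172:761–808.

Delshams, A. and Gutiérrez, P. (2000). Splitting potential and the Poincaré–Melnikov method for whiskered tori in Hamiltonian systems. *Journal of Nonlinear Science*, 10:433–476.

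Hirsch, M. W., Pugh, C. C., and Shub, M. (1977). *Invariant Manifolds*. Springer.

Jantzen, R. T. (2012). Geodesics on the torus and other surfaces of revolution clarified using undergraduate physics tricks with bonus: Nonrelativistic and relativistic Kepler problems. arXiv:1212.6206.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Knieper, G. and Weiss, H. (1994). A surface with positive curvature and positive topological entropy. *Journal of Differential Geometry*, 39:229–249.

Kozlov, V. V. (1983). Integrability and non-integrability in Hamiltonian mechanics. *Russian Mathematical Surveys*, 38(1):1–76.

Liu, F., Liu, X., and Zhang, X. (2026). Analytic Liouville integrable geodesic flow has zero entropy. arXiv:2610.16640.

Llibre, J. and Valls, C. (2024). Darboux theory of integrability in $\mathbb T^n$. *European Journal of Mathematics*, 10(2):26.

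Mañé, R. (1997). On the topological entropy of geodesic flows. *Journal of Differential Geometry*, 45:74–93.

Mather, J. N. (1993). Variational construction of connecting orbits. *Annales de l'Institut Fourier*, 43:1349–1386.

Moser, J. (1973). *Stable and Random Motions in Dynamical Systems*. Princeton University Press.

Waters, T. (2012). Non-integrability of geodesic flow on certain algebraic surfaces. arXiv:1203.2462.

Waters, T. (2017). Integrable geodesic flows on tubular sub-manifolds. arXiv:1712.06896.

## A Theory and proofs

We use three standard facts about a hyperbolic periodic orbit of a smooth flow on a compact 3-manifold (Hirsch et al., 1977; Katok and Hasselblatt, 1995, Chapter 6).

- *Stable manifold theorem.* Compact parts of its stable and unstable manifolds depend smoothly on parameters.
- *Smale–Birkhoff theorem.* If the orbit has a transverse homoclinic orbit, the flow has positive topological entropy.
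- *Inclination lemma.* In that case, in a Poincaré section, the local unstable curve is a $C^1$ limit of arcs of the unstable curve that are disjoint from it.

### A.1 Proof of Proposition 1

Let $w=1-a^2/r^2$ and $w_0=w(0)=1-a^2/b^2<1$. Primes denote $d/ds$. By (4),
$$\theta'=\frac{r^2\sqrt w}{aR_1},\qquad w'=-\frac{2a\sqrt w\,\sin\theta}{r}.$$
We have $R_1^2\sin^2\theta=(b-r)(r-a)$ and $(r-a)/r^2=w/(r+a)$. Substituting $r=a/\sqrt{1-w}$ gives
$$w'^2=G(w),\qquad G(u)=\frac{4a}{R_1^2}\,u^2\Big(b-\frac{a+b}{1+\sqrt{1-u}}\Big).$$
All Taylor coefficients of $1/(1+\sqrt{1-u})=(1-\sqrt{1-u})/u$ are positive. Hence, for $|u|<1$,
$$G(u)=\lambda^2u^2-\sum_{j\ge3}\gamma_ju^j,\qquad \lambda^2=\frac{4a}{R_1},\qquad\gamma_j>0.\tag{6}$$
Since $G(w_0)=0$, it follows that $G\ge0$ on $[-w_0,w_0]$. Moreover $2w''=G'(w)$, and $w,w',w''$ decay exponentially.

For real $u\in H^1(\mathbb R)$ with $|u|\le w_0$, put
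$$\mathcal J(u)=\int_{\mathbb R}\big(u'^2+G(u)\big)\,ds.$$
Such a function tends to zero at both ends. If also $u(0)=w_0$, then
$$\mathcal J(u)\ge2\int_{\mathbb R}|u'|\sqrt{G(u)}\,ds\ge4\int_0^{w_0}\sqrt{G(x)}\,dx=\mathcal J(w).\tag{7}$$

The transform $\widehat w$ is real, even, continuous and integrable. Define $v$ by $\widehat v=|\widehat w|$. Then $v$ is real, $|v|\le v(0)$ and $v(0)\ge w_0$. Plancherel's identity gives $\|v\|_2=\|w\|_2$ and $\|v'\|_2=\|w'\|_2$. For every $j\ge3$, writing $*j$ for a convolution power,
$$\int v^j=(2\pi)^{1-j}\,|\widehat w|^{*j}(0)\ \ge\ (2\pi)^{1-j}\,\widehat w^{*j}(0)=\int w^j.$$
With $t_0=w_0/v(0)\in(0,1]$, (6) and (7) therefore give
$$\mathcal J(w)\le\mathcal J(t_0v)\le\mathcal J(t_0w).\tag{8}$$

On the other hand,
$$\frac1t\frac{d}{dt}\mathcal J(tw)=2\int(w'^2+\lambda^2w^2)-\sum_{j\ge3}j\gamma_jt^{j-2}\int w^j$$
is strictly decreasing on $(0,1]$. It vanishes at $t=1$, because $2w''=G'(w)$. Thus $\mathcal J(tw)$ is strictly increasing on $(0,1]$, and (8) forces $t_0=1$. This means $\int|\widehat w|=\int\widehat w$, so $\widehat w\ge0$.

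Every power of $w$ now has a nonnegative transform. Transforming $2w''=G'(w)$ gives
$$2(\lambda^2+\xi^2)\widehat w=\sum_{j\ge3}j\gamma_j\widehat{w^{j-1}}\ \ge\ \frac{3\gamma_3}{2\pi}\,\widehat w*\widehat w.$$
Hence positivity of $\widehat w$ on $(-A,A)$ implies positivity on $(-2A,2A)$. Since $\widehat w(0)>0$, we obtain $\widehat w>0$ everywhere.

Finally, $f_l=a^l\big((1-w)^{-l/2}-1\big)$ is a series in $w,w^2,\dots$ with positive coefficients, convergent in $L^1$. Therefore $\widehat f_l>0$. ∎

### A.2 A splitting lemma

Put $\varepsilon=c^2$ and $\Omega=[0,2\pi]\times\mathbb R$. Define $q$ by
$$q(\pi)=0,\qquad q'(\theta)=R_1\operatorname{sgn}(\theta-\pi)\sqrt{1-a^2/\rho_2^2}.$$
This function is smooth on $(-\pi,3\pi)$, and $q''(\pi)>0$. At $\varepsilon=0$, the unstable and stable manifolds of the lifted orbit $\theta=\pi$ are the graphs of $d(a\psi+q)$ and $d(a\psi-q)$.

For small $\varepsilon$ they remain graphs over $\Omega$, periodic in $\psi$ and smooth in $\varepsilon$. They are Lagrangian, being invariant surfaces in an energy level. Hence they are the graphs of $dU^u$ and $dU^s$, where
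$$|dU^u|_{g_2}^2=|dU^s|_{g_2}^2=1-\varepsilon V.\tag{9}$$
We normalize by $U^u(\pi,0)=U^s(\pi,0)=0$. Both graphs contain $\Gamma_c$. Therefore $U^u=U^s$ on $\theta=\pi$, and $U^u-U^s$ is periodic in $\psi$.

The functions $\partial_\theta U^u$ and $-\partial_\theta U^s$ vanish on $\theta=\pi$ and are $C^1$-close to $q'$. We may thus choose $c_0,\kappa_0>0$ so that, on $\Omega$ and for $|c|\le c_0$,
$$c^2V\le\frac12,\qquad \partial_\psi U^{u},\ \partial_\psi U^{s}\ge\frac a2,\qquad \frac{\partial_\theta U^u}{\theta-\pi},\ -\frac{\partial_\theta U^s}{\theta-\pi}\ge\kappa_0.\tag{10}$$
Define the $2\pi$-periodic splitting function
$$B_c(\phi)=U^u(2\pi,\phi)-U^s(0,\phi).$$

**Lemma 6.** *After decreasing $c_0$, there is $\kappa>0$ such that, for $0<|c|\le c_0$, the function $B_c$ has a nondegenerate critical point and $B_c(0)-B_c(\pi)\ge\kappa c^2$.*

*Proof.* Write $U=U_0+\varepsilon U_1+O(\varepsilon^2)$ for either $U^u$ or $U^s$, and put
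$$Q(\rho,\psi)=\frac{\rho^2}{(R_3+\rho\cos\psi)^2}.$$
By (9), $2\langle dU_0,dU_1\rangle=-V$. Along a gradient line of $U_0$ we have $\dot\psi=a/\rho_2^2$, and so
$$\frac{d}{d\psi}\big[U_1(\theta,\psi)-U_1(\pi,\psi)\big]=-\frac{Q(\rho_2,\psi)-Q(a,\psi)}{2a}.$$
As a function on $\Omega$, the bracket is periodic in $\psi$ and vanishes on $\theta=\pi$. It therefore tends to zero at the end where the line approaches $\theta=\pi$. Integrate forward from $(0,\phi)$ for $U^s$ and backward from $(2\pi,\phi)$ for $U^u$. This gives, in the $C^2$ norm,
$$B_c=2q(0)-\frac{c^2}{2a}M+O(c^4),\tag{11}$$
where
$$M(\phi)=\int_{\mathbb R}\big[Q(r(s),\phi+s)-Q(a,\phi+s)\big]\,ds.$$

For $a\le\rho\le b<R_3$,
$$Q(\rho,\pi+y)=\sum_{l\ge0}(l+1)R_3^{-l-2}\rho^{l+2}\cos^ly.$$
Write $\cos^ly=\sum_{k=0}^le_{lk}\cos ky$, where $e_{lk}\ge0$, $e_{ll}>0$ and $\sum_ke_{lk}=1$. Since the $f_l$ are even,
$$M(\pi+x)=\sum_{k\ge0}M_k\cos kx,\qquad M_k=\sum_{l\ge k}(l+1)R_3^{-l-2}e_{lk}\,\widehat f_{l+2}(k).$$
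The bound $0\le f_l\le lb^{l-1}f_1$ justifies the rearrangement and two termwise differentiations. By Proposition 1, every $M_k$ is positive. Consequently
$$M'(\pi)=0,\qquad M''(\pi)=-\sum_kk^2M_k<0,\qquad M(\pi)-M(0)=2\sum_{k\text{ odd}}M_k>0.$$
Both assertions now follow from (11). ∎

### A.3 Proof of Theorem 2

On the torus, the lines $\theta=0$ and $\theta=2\pi$ coincide. The section $\{\theta=0,\ p_1>0\}$ of the level (3) is transverse to the flow and has coordinates $(\psi,p_2)$. By (10), the unstable and stable manifolds of $\Gamma_c$ contain, respectively, the curves
$$p_2=\partial_\psi U^u(2\pi,\psi)\qquad\text{and}\qquad p_2=\partial_\psi U^s(0,\psi)$$
in this section. Their difference is $B_c'$, which has a simple zero by Lemma 6. This gives a transverse homoclinic orbit, so the reduced flow has positive entropy.

For $n\ge3$, the reduced flow is a factor of the geodesic flow on the compact invariant set $\{p_3=c,\ p_4=\dots=p_n=0\}\subset S_n$. Neither restriction nor passage to a factor increases topological entropy. ∎

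### A.4 Proof of Theorem 3

Let $I$ be an analytic first integral on $S_n$. For $|c|\le\sum_jR_j$, let $\zeta(c)\in S_n$ be the point with $\boldsymbol\theta=0$, $p_n=c$, $p_{n-1}\ge0$ and all other momenta zero. It lies in the set $T$ of (2). The function $f=I\circ\zeta$ is continuous, and it is analytic near $0$. We prove that $I=f(p_n)$.

*Step 1: it suffices to work near $p_n=0$.* Suppose that $I=f(p_n)$ there. Then $dI\wedge dp_n=0$ on all of $S_n$ by analyticity, so $I$ is locally constant on each regular level of $p_n$.

These levels are connected. Indeed, moving $\theta_{n-1},\dots,\theta_1$ to zero in this order, each along a shortest arc, never decreases $\rho_n$. Hence $\{\rho_n\ge|c|\}$ is connected. The compact level $\{p_n=c\}$ projects onto this set, and the fibers are points or spheres of dimension $n-2\ge1$.

Thus $I=f(p_n)$ on all regular levels. Their union is dense, by Sard's theorem and because $p_n$ is not constant on any open set. The identity follows by continuity.

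For small $|p_n|$, dividing $p_1,\dots,p_{n-1}$ by $\sqrt{1-p_n^2/\rho_n^2}$ gives analytic coordinates
$$(y,\theta_n,c)\in S_{n-1}\times\mathbb T\times(-c_1,c_1),\qquad c=p_n.$$
We work on this connected neighborhood from now on.

*Step 2: the case $n=3$.* In these coordinates the geodesic vector field is $X_{c^2}+cV\partial_{\theta_3}$, where $X_\varepsilon$ is an analytic family of vector fields on $S_2$. The Fourier coefficients $I_k(y,c)$ of $I$ in $\theta_3$ are analytic and satisfy
$$X_{c^2}I_k+ikcVI_k=0.$$
Suppose that $I_k\not\equiv0$ for some $k\ne0$. Write $I_k=c^l\big(P_0+cP_1+O(c^2)\big)$ with $P_0\not\equiv0$. The two lowest orders give
$$X_0P_0=0,\qquad X_0P_1=-ikVP_0,$$
and hence
$$X_0\operatorname{Im}\big(\overline{P_0}P_1\big)=-kV|P_0|^2.$$
Along an orbit on which the constant $P_0$ is nonzero, the right side has a fixed sign and is bounded away from zero. This is impossible for the derivative of a bounded function. Therefore $I$ does not depend on $\theta_3$.

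For small $c\ne0$, $I$ is now an analytic integral of the reduced flow. By continuity, its value on the unstable manifold of $\Gamma_c$ is $I(\Gamma_c)$. By Theorem 2 and the inclination lemma, $I-I(\Gamma_c)$ has accumulating zeros on every short analytic transversal to the local unstable curve. It thus vanishes on an open set, and hence on the connected level (3). This proves $I=f(p_3)$ near $p_3=0$.

*Step 3: induction.* Let $n\ge4$, and assume the theorem in dimension $n-1$. The case $n=3$, applied to $T$, shows that the integral $I-f(p_n)$ vanishes on $T$. If it is not identically zero on our neighborhood, write
$$I-f(p_n)=p_n^lP,$$
where $P$ is analytic and not identically zero on $\{p_n=0\}$. By continuity from $p_n\ne0$, the function $P$ is an integral and vanishes on $T$.

For $p_n=0$ and fixed $\theta_n$, $P$ is an analytic integral on $S_{n-1}$, hence a function of $p_{n-1}$. On the corresponding slice of $T$, the momentum $p_{n-1}$ takes all of its possible values, and $P=0$ there. Hence $P=0$ on $\{p_n=0\}$, a contradiction. ∎

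### A.5 A lemma on long distances

For $|c|\le c_0$, let $L_c$ and $d_c$ denote length and distance on $\mathbb R^2$ for the metric $(1-c^2V)g_2$. By (9), $dU^u$ and $dU^s$ have unit norm in this metric.

**Lemma 7.** *For $x,y\in\Omega$,*
$$d_c(x,y)=U^u(y)-U^s(x)+o(1)\qquad\text{as }y_2-x_2\to+\infty,$$
*uniformly in $x,y$ and $|c|\le c_0$.*

*Proof.* Put $\Lambda=U^u(y)-U^s(x)$, which tends to infinity by (10).

Follow the gradient line of $U^s$ forward from $x$, and that of $U^u$ backward from $y$, until $\psi=(x_2+y_2)/2$. By (10), these lines stay in $\Omega$ and end exponentially close to $\theta=\pi$, where $U^u=U^s$. Their lengths equal the increments of $U^s$ and $U^u$. Joining their ends gives $d_c(x,y)\le\Lambda+o(1)$.

For the lower bound, fold a shortest curve into $\Omega$ by reflections in the lines $\theta\in2\pi\mathbb Z$. Fix $\eta>0$. Where $|\theta-\pi|\ge\eta$, the unit covectors $dU^u$ and $dU^s$ are uniformly distinct by (10). Their average therefore has norm at most $1-\kappa_\eta$, with $\kappa_\eta>0$. Its integral along the curve is $\Lambda+O(1)$.

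A curve staying in this region would have length at least $(\Lambda-O(1))/(1-\kappa_\eta)$, which contradicts the upper bound for large $\Lambda$. So the curve contains a point $z$ with $|z_1-\pi|<\eta$, and
$$d_c(x,y)\ge U^s(z)-U^s(x)+U^u(y)-U^u(z)\ge\Lambda-O(\eta).$$
Since $\eta$ is arbitrary, the lemma follows. ∎

### A.6 Proof of Theorem 4

We work in the universal cover and write $L$ for length. The constants $C,C_0,C_1,C_2$ depend only on the radii. We shall choose $c_*\in(0,1)$ small, then an integer $N\ge3$ large, and finally take $m$ large. These choices do not depend on the endpoints.

Replace $\boldsymbol\beta$ by the lift for which, with $\Delta=\beta_3-\alpha_3$,
$$2\pi m<\beta_1\le2\pi(m+1),\qquad 0\le\beta_2-2\pi N(m+1)<2\pi,\qquad 0\le\Delta-c_*Nm<2\pi.$$
The other coordinates are unchanged. This fixes a winding class with $\|k\|\le CNm$.

For $\sigma\in\{0,1\}^m$ and $1\le j\le m$, define the *gate*
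$$\mathcal G_j=\{\theta_1=2\pi j,\quad 0\le\theta_2-2\pi(Nj+\sigma_j)\le2\pi\}.$$
Its *edge* is the subset where one of the inequalities is an equality. A *$\sigma$-curve* is a curve from $x_0=\boldsymbol\alpha$ to $x_{m+1}=\boldsymbol\beta$ that passes in order through marked points $x_j\in\mathcal G_j$.

Minimizing the sum of distances over the marked points shows that a shortest $\sigma$-curve exists. The same holds if one marked point is required to lie on its edge. In both cases,
$$aNm\le L\le C_0Nm.\tag{12}$$
The lower bound holds for every curve with these values of $\alpha_2$ and $\beta_2$, since $\rho_2\ge a$. The upper bound comes from a polygon through the edges.

*Step 1: a barrier at the edges for $n=3$.* Say that a curve has *momentum* $c$ if $\rho_3^2\dot\theta_3=c$ with respect to arclength $t$. For $|c|\le c_0$, every plane curve $\bar\gamma$ has a lift $\gamma$ of momentum $c$, and
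$$L_c(\bar\gamma)=\int(1-c^2V)\,dt,\qquad \int_\gamma d\theta_3=c\int V\,dt,\qquad L(\gamma)=L_c(\bar\gamma)+c\int_\gamma d\theta_3.\tag{13}$$

Let $\gamma$ be shortest among the $\sigma$-curves with a given $x_j$ on its edge. The constraints do not involve $\theta_3$, so the first variation in $\theta_3$ shows that $\gamma$ has a constant momentum $c$. Once $c_*Nm\ge2\pi$, the identity $\Delta=c\int V\,dt$ and (12) give
$$c_*/C_1\le c\le C_1c_*.$$
We require $C_1c_*\le c_0$ and put $\delta=\frac12\kappa(c_*/C_1)^2$.

Bars denote projection to $(\theta_1,\theta_2)$. Let $z=(2\pi j,\phi)$ range over the projection of $\mathcal G_j$. Lemma 7, applied in the two adjacent translates of $\Omega$, gives
$$d_c(\bar x_{j-1},z)+d_c(z,\bar x_{j+1})=B_c(\phi)+A+o(1)\qquad(N\to\infty),$$
where $A$ does not depend on $\phi$. Choose $N$ so that the error is at most $\delta/2$.

Modulo $2\pi$, we have $\phi=0$ at the edge and $\phi=\pi$ at the center of the gate. Replace the part of $\bar\gamma$ from $\bar x_{j-1}$ to $\bar x_{j+1}$ by two $d_c$-shortest curves meeting at the center. By Lemma 6, the resulting plane curve $\bar\gamma'$ satisfies
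$$D:=L_c(\bar\gamma)-L_c(\bar\gamma')\ge\kappa c^2-\delta\ge\delta.$$

Lift $\bar\gamma'$ from $\boldsymbol\alpha$ with momentum $c$. Let $L'$ be the length of the lift and $\Delta'$ its increment in $\theta_3$. The new part has $L_c$-length at most $CN$, so the removed part has $L_c$-length at most $D+CN$. By (13) and $c^2V\le1/2$,
$$|\Delta-\Delta'|\le Cc\,(D+N).$$

Restore the endpoint by adding $\eta t$ to $\theta_3(t)$, where $\eta=(\Delta-\Delta')/L'$. The speed becomes
$$\sqrt{1+2c\eta+\rho_3^2\eta^2}\le1+c\eta+\tfrac12\rho_3^2\eta^2.$$
Using (13), $L'\ge aNm$ and $D\le C_0Nm$, we obtain a $\sigma$-curve of length at most
$$L'+c(\Delta-\Delta')+C\frac{(\Delta-\Delta')^2}{L'}\ \le\ L(\gamma)-D+C_2c^2\Big(D+\frac Nm\Big).$$
Since $C_1$ and $C_2$ depend only on the radii, $c_*$ can be chosen at the outset with $C_2(C_1c_*)^2\le1/4$. For $m\ge N/\delta$, the last expression is at most $L(\gamma)-\delta/2$.

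Let $L_\sigma$ be the least length of a $\sigma$-curve for $n=3$. We have shown that every such curve with a marked point on an edge has length at least $L_\sigma+\delta/2$.

*Step 2: arbitrary $n$.* Projection to $(\theta_1,\theta_2,\theta_3)$ does not increase length. The bound $L_\sigma+\delta/2$ therefore also holds in dimension $n$ for curves with a marked point on an edge.

Conversely, lift a shortest three-dimensional $\sigma$-curve by letting $\theta_4,\dots,\theta_n$ vary linearly in arclength. Each changes by less than $2\pi$, so the lift has length at most $L_\sigma+C/L_\sigma$. By (12), this is less than $L_\sigma+\delta/2$ for large $m$. Hence a shortest $\sigma$-curve $\gamma_\sigma$ in dimension $n$ has no marked point on an edge.

*Step 3: local minimality.* Fold the piece of $\gamma_\sigma$ from $x_j$ to $x_{j+1}$ into the slab $2\pi j\le\theta_1\le2\pi(j+1)$ by reflections. This preserves its length and endpoints. Each folded piece is again shortest between its endpoints, so it is a smooth geodesic.

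No piece lies in a mirror $\theta_1=2\pi j$, so none is tangent to such a mirror. It follows that $\gamma_\sigma$ meets each hyperplane $\theta_1=2\pi j$, $1\le j\le m$, exactly once. It crosses there at the point $x_j$, which is interior to the gate.

Every curve with the same endpoints that is uniformly close enough to $\gamma_\sigma$ must then cross the gates in order. It is thus a $\sigma$-curve. Parametrizing $\gamma_\sigma$ at constant speed, we obtain for every such curve $\gamma$
$$\mathcal E[\gamma]\ge L(\gamma)^2\ge L(\gamma_\sigma)^2=\mathcal E[\gamma_\sigma].$$
Hence $\gamma_\sigma$ is a local minimizer, and in particular a smooth geodesic. Its crossing points determine $\sigma$, so the $2^m$ geodesics are distinct. Their lengths are bounded by (12). ∎

### A.7 Proof of Proposition 5

Suppose that the endpoint values of $\theta_j$ on a lifted shortest geodesic differ by at least $2\pi$. Then $\theta_j$ takes two consecutive values in $\pi\mathbb Z$, at times $t_1<t_2$. These values differ by $\pi$, so at least one of the two times is interior.

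On the torus, apply the reflection $\theta_j\mapsto-\theta_j$ to the part between $t_1$ and $t_2$. It fixes both ends of that part, so the result is another shortest curve and must be smooth. Smoothness at the interior time forces $\dot\theta_j=0$ there. The geodesic is then tangent to a mirror, and so $\theta_j$ is constant, a contradiction. ∎
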